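# EXACTNESS OF THE METHOD OF MULTIPLIERS: CONDITIONS AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

This paper studies when the method of multipliers, with a quadratic penalty and exact minimizations, reaches a Lagrange multiplier in finitely many steps. For a convex program with a closed perturbation function and a nonempty polyhedral multiplier set, it does so from every starting vector if and only if the perturbation function is polyhedral near the origin. For convex quadratic programs with rational data and a fixed penalty parameter, termination from a given starting vector is decidable but EXPTIME-complete. For linear programs, deciding whether the method returns the multiplier of least norm is EXPTIME-complete. Computing the returned multiplier with absolute error 1/2 is PSPACE-hard, although an error of ε times the initial distance can be achieved in time polynomial in the input length and 1/ε. The PSPACE-hardness extends to the limit of gradient descent on the quadratic penalty function of a consistent system of linear inequalities.

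## 1. Introduction

Bertsekas [3] gave a necessary and sufficient condition for one minimization of the quadratic penalty function, with a large parameter, to produce a Lagrange multiplier. He showed that every solvable linear program meets this condition and that the multiplier produced is the one of least norm. The method of multipliers avoids the large parameter by repeating the minimization with a shifted penalty. For this method, [3] and the later work known to the author give only sufficient conditions for finite termination. This leaves two questions: exactly when does the method terminate, and which multiplier does it return?

We answer the first question for problems whose multiplier set is polyhedral, as it is for differentiable programs. Termination from every starting vector has a simple characterization (Proposition 1). Termination from a given starting vector, which is the counterpart of the question in [3], behaves quite differently. For convex quadratic programs the condition of [3] can be checked in polynomial time. We show that the corresponding question for the method of multipliers is complete for exponential time (Proposition 3). Thus no necessary and sufficient condition can be checked in polynomial time. This conclusion does not rest on any unproved hypothesis.

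The second question is intractable already for linear programs, and we determine how its difficulty depends on the accuracy required (Propositions 3 and 4). The same obstruction applies to the limits of convex gradient flows and of ordinary gradient descent (Proposition 5).

All the lower bounds come from one construction. On a suitable linear program of polynomial size, the method carries out exactly an exponentially long list of prescribed projections (Proposition 2). We use the terminology of [21] for convex analysis and of [19] for complexity.

## 2. Problem formulation

The problem under study is

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

with $X$ closed and convex and each $f_i$ finite and convex. Its perturbation function and dual function are

$$q(u)=\inf\{f_0(x): x\in X,\ f_i(x)\le u_i\ \text{for all } i\},\qquad g(y)=\inf_u\{q(u)+\langle y,u\rangle\}.$$

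Note that $g(y)=-\infty$ unless $y\ge0$. We work under two assumptions.

**A.1.** The function $q$ is closed and proper, and the set $Y^*$ of Lagrange multipliers is nonempty.

**A.2.** The set $Y^*$ is polyhedral.

Under A.1, $Y^*$ is the set of maximizers of $g$, the maximum is $g^*=q(0)$, and

$$q(u)=\sup_y\{g(y)-\langle y,u\rangle\},\qquad u\in\partial g(y)\iff -y\in\partial q(u). \tag{2}$$

Assumption A.1 holds under the hypotheses of [3]. Assumption A.2 holds when $X$ is polyhedral, the $f_i$ are differentiable and (1) has a solution, since the Kuhn–Tucker conditions at that solution define a polyhedron in $y$. By a *quadratic program* we mean a problem (1) with finite optimal value in which $X$ is polyhedral, $f_0$ is convex quadratic and the other $f_i$ are affine. Such problems satisfy both assumptions. They include the linear programs considered below.

Given $y^0$ and parameters $c_k>0$, the method of multipliers finds a minimizer $x^k$ over $X$ of

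$$f_0(x)+\frac1{2c_k}\sum_{i=1}^m\big(\max[0,\,y_i^k+c_kf_i(x)]\big)^2$$

and sets $y_i^{k+1}=\max[0,\,y_i^k+c_kf_i(x^k)]$. When $y^0=0$, the first step is the quadratic penalty method. By [23],

$$y^{k+1}=J_{c_k}(y^k),\qquad J_c(y)=\arg\max_{y'}\Big\{g(y')-\frac1{2c}\|y'-y\|^2\Big\}. \tag{3}$$

We take (3) as the definition when the minimum over $X$ is not attained. The map $J_c$ is nonexpansive and its set of fixed points is $Y^*$. The method *terminates* if some $y^k$ lies in $Y^*$.

Put

$$s_k=c_0+\dots+c_{k-1},\qquad D=\operatorname{dist}(y^0,Y^*),\qquad v^{k+1}=(y^{k+1}-y^k)/c_k\in\partial g(y^{k+1}).$$

Concavity of $g$ gives

$$g(y^{k+1})-g(y^k)\ge c_k\|v^{k+1}\|^2,\qquad \|v^{k+1}\|\le\|v\|\quad\text{for all } v\in\partial g(y^k). \tag{4}$$

We also need the known estimate (cf. [12])

$$\|v^k\|\le D/s_k,\qquad k\ge1. \tag{5}$$

To see it, let $y^*$ be the point of $Y^*$ nearest to $y^0$. Then

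$$\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2-2c_k[g^*-g(y^{k+1})]-c_k^2\|v^{k+1}\|^2 .$$

Together with (4), this shows that $s_k^2\|v^k\|^2+2s_k[g^*-g(y^k)]+\|y^k-y^*\|^2$ is at most $D^2$ for $k=1$ and does not increase afterwards.

In statements about complexity, all data are rational and written in binary, and $\ell$ is their total length. A number or vector is *short* if its length is bounded by a polynomial in $\ell$. We use the standard bounds on the sizes of vertices and rays of rational polyhedra [24]. We also use the following facts.

- A quadratic program can be solved exactly in polynomial time [15], and its solution set is a polyhedron with a short description.
- For each matrix $B$ there is a constant $H$ such that $\operatorname{dist}(z,\{z':Bz'\le e\})\le H\|(Bz-e)_+\|$ whenever the set is nonempty [13]. For rational $B$, Cramer's rule gives a short $H$ in polynomial time.

The Euclidean projection on a set $C$ is denoted by $P_C$.

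## 3. Conditions for finite termination

The following lemma says that the method can enter $Y^*$ only from a point where $g$ is steep.

**Lemma 1.** *Assume A.1 and A.2. There is a scalar $\gamma>0$ such that, if $y\notin Y^*$, $v\in\partial g(y)$ and $J_c(y)\in Y^*$ for some $c>0$, then $\|v\|\ge\gamma$. For quadratic programs one may take $\gamma=2^{-\mathrm{poly}(\ell)}$.*

**Proof.** Let $y'$ lie in the relative interior of a face $F$ of $Y^*$, and let $u\in\partial g(y')$. Since $g$ is constant on $F$, we have $\langle u,y''-y'\rangle\ge0$ for all $y''\in F$. Equality must hold, because $y'$ is a relative interior point. Hence $u\in\partial g(y'')$ for all $y''\in F$. It follows that $\partial g$ is constant on the relative interior of each face. By A.2, only finitely many sets $K=\partial g(y')$ occur for $y'\in Y^*$, and each contains $0$.

The support function $\sigma_K$ is lower semicontinuous. It is positive at every unit vector $d$ of the closed cone generated by $K$, since otherwise $\langle d,d\rangle\le0$. By compactness there is one $\gamma>0$ such that

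$$\sigma_K(d)\ge\gamma\|d\|\qquad\text{for all these sets } K \text{ and all } d\in K. \tag{6}$$

Now let $y'=J_c(y)\in Y^*$, $K=\partial g(y')$ and $d=(y'-y)/c$. Then $d\in K$ and $d\ne0$. Monotonicity of $-\partial g$ gives $\langle v,d\rangle\ge\langle u,d\rangle$ for all $u\in K$. Thus $\|v\|\ge\gamma$ by (6).

For a quadratic program, each face of $Y^*$ has a short point $y'$ in its relative interior. The set $K=\partial g(y')$ is the projection on the $u$-space of the solution set of

$$\min\{f_0(x)+\langle y',u\rangle: x\in X,\ f_i(x)\le u_i\ \text{for all } i\}.$$

Hence $K=\operatorname{conv}V+\operatorname{cone}V'$ for finite sets $V,V'$ of short vectors, and $V'\subset K$ because $0\in K$. Every $d\in K$ is a nonnegative combination $\sum\lambda_iu^i$ of linearly independent vectors of $V\cup V'$. Cramer's rule gives $\sum\lambda_i\le2^{\mathrm{poly}(\ell)}\|d\|$. Since $\|d\|^2=\sum\lambda_i\langle u^i,d\rangle\le\sigma_K(d)\sum\lambda_i$, (6) holds with the stated $\gamma$. ∎

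**Proposition 1.** *Assume A.1 and A.2, and let $\gamma$ be as in Lemma 1.*

(a) *If $s_k>D/\gamma$ and $y^k\notin Y^*$, then the method never terminates, however the later parameters are chosen.*

(b) *The following are equivalent.*

- (i) *For each $y^0\ge0$, some choice of parameters makes the method terminate.*
- (ii) *For each $y^0$, a single step reaches $Y^*$ when $c_0$ is large enough.*
- (iii) *For each $y^0$ and all parameters, $y^k\in Y^*$ as soon as $s_k>D/\gamma$.*
- (iv) *The function $q$ agrees with a polyhedral convex function on a neighborhood of the origin.*

**Proof.** By Lemma 1 and (4), a run that visits a point $y\notin Y^*$ having a supergradient of norm less than $\gamma$ never terminates. With (5), this proves (a). Since any such $y$ is nonnegative, it also shows that (i) implies

$$\|v\|\ge\gamma\qquad\text{whenever } y\notin Y^*,\ v\in\partial g(y). \tag{7}$$

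Conditions (5) and (7) give (iii). Clearly (iii) implies (ii), and (ii) implies (i).

Assume (7), and run the method with a constant parameter $c$ from a point $y$ where $g$ is finite. It terminates. By (4), every step but the last increases $g$ by at least $\gamma$ times its length, and the last step has length at most $(c[g^*-g(y)])^{1/2}$. Letting $c\to0$ we obtain

$$g(y)\le g^*-\gamma\operatorname{dist}(y,Y^*). \tag{8}$$

By (2) and (8),

$$q(u)=g^*+\sup_{y\in Y^*}\langle -y,u\rangle\qquad\text{for }\|u\|\le\gamma .$$

The right side is polyhedral, so (iv) holds.

Conversely, (iv) implies $\partial q(u)\subset\partial q(0)=-Y^*$ for all small $u$. By (2) and (5), $y^k\in Y^*$ when $s_k$ is large, which gives (i). ∎

Finite termination for linear programs is due to Polyak and Tret'yakov [20] and Bertsekas [3]; see also Rockafellar [22]. The sufficiency of (7) is due to Luque [17], and that of the weak sharpness condition (8) to Ferris [10]. Exactness of a single step is studied in [3, 11]. What Proposition 1 adds is part (a) and the necessity of these conditions under A.2.

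## 4. Linear programs that carry out prescribed projections

We use linear programs of the form

$$\text{minimize }\langle h,x\rangle\quad\text{subject to } x\in X=\{x:x\ge0\},\quad b-G^{T}x\le0. \tag{9}$$

Here $g(y)=\langle b,y\rangle$ on $Y=\{y\ge0:Gy\le h\}$, and $g=-\infty$ elsewhere. Thus $J_c(y)=P_Y(y+cb)$, and it suffices to construct $Y$ and $b$.

A *network* with real input $t$ is a recursion

$$W_j(t)=\max[0,\ \alpha_j(t,W_1(t),\dots,W_{j-1}(t))],\qquad j=1,\dots,r,$$

where the $\alpha_j$ are rational affine functions. Its outputs are affine functions of $(t,W(t))$. Networks can form maxima, minima and the function $\operatorname{clip}(a)=\min[1,\max[0,a]]$.

Consider a moving polyhedron

$$C(t)=\{z\in\mathbf R^d: Bz\le e(t,W(t))\},\qquad 0\le t\le T, \tag{10}$$

where $e$ is affine and $T$ is a positive integer. The graph of $C$ need not be convex. Nevertheless, the method of multipliers can be made to follow it exactly.

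**Lemma 2.** *Suppose every $C(t)$ is nonempty. Let $z^0\in C(0)$, and let $R\ge\|z^0\|$ be an integer. One can construct in polynomial time a program (9), a number $L>0$ and a rational orthogonal matrix $O$ such that, with*

$$\phi(t,z)=O\,\big(Lt,\ W(t)-W(0),\ z-z^0\big),$$

*the following hold. (The network may first be padded with zero nodes.)*

(a) *$Y^*$ consists of the nonnegative vectors among $\phi(T,z)$, $z\in C(T)$. Those with $\|z\|\le R$ are all nonnegative.*

(b) *If $y^0=0$ and $0<c_k\le1$, then $y^k=\phi(t_k,z^k)$, where $t_0=0$ and*

$$\min[T,\ t_k+c_k/2]\le t_{k+1}\le\min[T,\ t_k+2c_k],\qquad z^{k+1}=P_{C(t_{k+1})}(z^k). \tag{11}$$

**Proof.** Pad the network so that $m=1+r+d$ equals $\mu^2$ for an integer $\mu\ge2$. Let $Z$ be the polyhedron of triples $(t,w,z)$ satisfying

$$0\le t\le T,\qquad w_j\ge0,\quad w_j\ge\alpha_j(t,w_1,\dots,w_{j-1})\ \text{ for all } j,\qquad Bz\le e(t,w).$$

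We first find a linear penalty for the nonconvex condition $w=W(t)$. Let $\Lambda\ge1$ bound the absolute values of the coefficients of the $\alpha_j$, and put $\pi_j=(2\Lambda+1)^{r-j}$. For a point of $Z$, the differences $\delta_j=w_j-W_j(t)$ satisfy $\delta_j\ge-\Lambda\sum_{i<j}|\delta_i|$. Hence $\delta_j\ge|\delta_j|-2\Lambda\sum_{i<j}|\delta_i|$. Since $\pi_i-2\Lambda\sum_{j>i}\pi_j=1$, we get

$$\langle\pi,\ w-W(t)\rangle\ge\|w-W(t)\|. \tag{12}$$

Choose a short integer $N\ge\max[1,2R,\|\pi\|]$ such that $W$ is $N$-Lipschitz and

$$\operatorname{dist}(z,C(t))\le N|t-t'|\ \ \text{for } z\in C(t'),\qquad \operatorname{dist}(z,C(t))\le N\|w-W(t)\|\ \ \text{on } Z. \tag{13}$$

Hoffman's bound provides such an $N$. Set $L=5\mu N^3$. Let $O$ be the reflection exchanging the first unit vector and $(1,\dots,1)/\mu$. Define

$$Y'=\{O(Lt,\ w-W(0),\ z-z^0):(t,w,z)\in Z\},\qquad b=O(L,\ -5N^2\pi,\ 0),$$

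and let $Y$ be the nonnegative part of $Y'$. We prove the claims for $Y'$ and then show that the sign constraints have no effect.

Up to a constant, the objective on $Y'$ is $L^2t-5N^2\langle\pi,w\rangle$. By (12), for fixed $t$ it is maximized exactly when $w=W(t)$. The resulting function of $t$ is strictly increasing, since $L^2>5N^4$. So the maximizers over $Y'$ are the points $\phi(T,z)$ with $z\in C(T)$.

Now suppose $y^k=\phi(t_k,z^k)$ with $z^k\in C(t_k)$, and write $c=c_k$. The projection of $y^k+cb$ on $Y'$ corresponds to the minimizer $(t,w,z)$ over $Z$ of

$$\Psi=\tfrac12L^2(t-t_k-c)^2+5cN^2\langle\pi,w\rangle+\tfrac12\|w-W(t_k)\|^2+\tfrac12\|z-z^k\|^2 .$$

The step has length at most $c\|b\|\le2cL$, so $|t-t_k|\le2c$.

Let $\delta=\|w-W(t)\|$ and $z'=P_{C(t)}(z^k)$. Both $\|W(t)-W(t_k)\|$ and $\|z'-z^k\|$ are at most $2cN$. By the triangle inequality and (13),

$$\|w-W(t_k)\|\ge\|W(t)-W(t_k)\|-\delta,\qquad \|z-z^k\|\ge\|z'-z^k\|-N\delta .$$

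Using (12) and the inequality $\frac12a^2\ge\frac12a'^2+a'(a-a')$, we obtain

$$\Psi(t,w,z)-\Psi(t,W(t),z')\ge c\delta\,(5N^2-2N-2N^2).$$

The left side is nonpositive, so $\delta=0$. Therefore $w=W(t)$ and $z=z'$.

It follows that $t$ minimizes over $[0,T]$ the function

$$\tfrac12L^2(t-t_k-c)^2+\Big\{5cN^2\langle\pi,W(t)\rangle+\tfrac12\|W(t)-W(t_k)\|^2+\tfrac12\operatorname{dist}(z^k,C(t))^2\Big\}.$$

On $|t-t_k|\le2c$, the expression in braces has Lipschitz constant at most $9cN^4<cL^2/2$. If $t<\min[T,t_k+c/2]$, a small increase of $t$ would decrease the function. This proves (11).

Finally, $O(Lt,a)$ is nonnegative whenever $\|a\|\le Lt/\mu$. By (11) and (13), $\|z^k-z^0\|\le Nt_k$. Also $\|W(t_k)-W(0)\|\le Nt_k$ and $2N\le L/\mu$. So every iterate is nonnegative, and is therefore also the projection on $Y$. The same estimate applies to $\phi(T,z)$ when $\|z\|\le R$, since then $\|z-z^0\|\le NT$. The run with $c_k=1$ reaches $t_k=T$, so the maxima over $Y$ and $Y'$ agree. This gives (a). ∎

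The recursion for $z^k$ in (11) is Moreau's catching-up scheme for a moving set [18]. Inequality (12) plays the role of an exact penalty in the sense of [3, Proposition 1]. Geometrically weighted gates are a familiar device; they are used for nonconvex quadratic programs in [8].

We next choose the moving polyhedron. A *test* is a condition $\langle a_j,z\rangle\in I_j$, where $a_j$ is rational and $I_j$ is $\{0\}$, $[0,\infty)$ or $[-1,1]$. Let $p$ tests be given, with the equations numbered first. An *instruction* is a set of these tests, at most one of which is not an equation. To execute it is to project $z$ on the set where all its tests hold. The empty instruction does nothing.

A *list* consists of $2^n$ instructions. It is described by a Boolean circuit which, from the binary digits of $i$, outputs the tests belonging to instruction $i$, for $0\le i<2^n$. Shorter sequences are padded at the beginning with empty instructions. We require the last instruction to be

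$$z_l=0\quad\text{for all } l\ne1,\qquad z_1\in[-1,1]. \tag{14}$$

The *result* is the value of $z_1$ after the whole list has been executed on $z^0$. The *intermediate points* of an instruction are the projections of its incoming vector on the sets defined by its first $0,1,2,\dots$ tests.

**Proposition 2.** *From a list and a rational vector $z^0$ one can construct in polynomial time a program (9), an integer $T$ and an affine function $\theta$ with the following properties.*

(a) *$Y^*$ is a segment, which $\theta$ maps isometrically onto $[-1,1]$. If $z_1^0=0$, its midpoint is the multiplier of least norm.*

(b) *Let $y^0=0$ and $0<c_k\le1$. Once $s_k\ge2T$, we have $y^k\in Y^*$, and $\theta(y^k)$ is the result of the list.*

(c) *If all intermediate points have first coordinate zero, then $\theta(y^k)=0$ for all $k$ in such a run.*

**Proof.** Put $Q=4p+2$ and $T=(2^{n+1}-1)Q$. Instruction $i$ will be executed during the period that starts at $t=2Qi$.

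A network of size $O(n)$ computes $\tau(t)=\operatorname{dist}(t,2Q\mathbf Z)$ on $[0,T]$. Start with $a=t$, and replace $a$ by $\min[a,\ 2^{l+1}Q-a]$ for $l=n,\dots,0$.

A second network computes the digits of $i=\lfloor t/2Q\rfloor$ whenever $\tau(t)\ge1$. Start with $a=t$. For $l=n-1,\dots,0$, set $\beta_l=\operatorname{clip}(a-2^{l+1}Q)$ and subtract $2^{l+1}Q\beta_l$ from $a$. Feed the $\beta_l$ to the Boolean circuit, using the minimum for conjunction and $1-a$ for negation. This gives functions $\chi_j(t)\in[0,1]$ which, when $\tau(t)\ge1$, indicate whether test $j$ belongs to instruction $i$.

Take an integer $R\ge\max[1,\|z^0\|]$ and let $M=R\max_j\|a_j\|_1$. Define

$$\rho_j(t)=M\Big(1-\min\Big[\chi_j(t),\ \operatorname{clip}\Big(\frac{\tau(t)-4j+2}{2}\Big)\Big]\Big),$$

$$C(t)=\{z:\operatorname{dist}(\langle a_j,z\rangle,I_j)\le\rho_j(t),\ j=1,\dots,p\}.$$

This has the form (10), every $C(t)$ contains $0$, and $z^0\in C(0)$. Apply Lemma 2, and let $\theta$ be the affine function that recovers the coordinate $z_1$.

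A test with $\rho_j=M$ is no restriction on the ball $\|z\|\le R$. Hence $C(T)$ is the segment (14), and (a) follows from Lemma 2(a) and the formula for $\phi$.

Projection on a convex set containing $0$ does not increase the norm. So $\|z^k\|\le R$, and tests with $\rho_j=M$ can be ignored when computing $z^{k+1}$. For $\tau\le2$ this applies to all tests. As $\tau$ rises through $[4j-2,4j]$, the allowance $\rho_j$ falls to zero if test $j$ belongs to the current instruction. No allowance changes while $\tau\in[4j,4j+2]$, for $j=0,\dots,p$. By (11), each of these resting intervals contains some $t_k$.

Suppose the tests imposed so far in this period define a subspace $E$, the current point is the projection on $E$ of the incoming vector $\hat z$, and test $j$ is being imposed. The next iterates are projections on the sets

$$E\cap\{z:\operatorname{dist}(\langle a_j,z\rangle,I_j)\le\rho\},$$

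with $\rho$ decreasing to zero. Each of them moves the point parallel to $P_Ea_j$ and truncates $\langle a_j,z\rangle$ to a smaller interval. Their composition is therefore the projection on the last of these sets. Since that set lies in the subspace $E$, the point reached is also the projection of $\hat z$ on it.

By induction, the iterates follow the polygonal line through the intermediate points, and the instruction has been executed exactly when $\tau\ge4p$. While $\tau$ falls, the sets grow and $z^k$ does not move. This proves (c). It also proves (b), since $t_k\ge\min[T,s_k/2]$. ∎

## 5. Exactness from a given starting vector

Let $\bar y$ be the multiplier of least norm. By [3, Proposition 3], the quadratic penalty yields $\bar y$ for large $c$ if and only if $\bar y/c\in\partial g(\bar y)$ for some $c>0$. For a quadratic program this can be tested in polynomial time: compute $\bar y$, and use the description of $\partial g(\bar y)$ in the proof of Lemma 1. For a linear program the condition always holds. The next proposition shows what becomes of these facts when the parameter is held fixed and the minimization is repeated.

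**Proposition 3.** *Consider the method with $y^0=0$ and $c_k=1$. Each of the following problems is EXPTIME-complete.*

(a) *Given a linear program, decide whether the method terminates at the multiplier of least norm.*

(b) *Given a quadratic program, decide whether the method terminates.*

*Membership in EXPTIME holds for any rational $y^0$ and any constant rational parameter. In the instances proving hardness, the answer is the same for all parameters $c_k\in(0,1]$ with $\sum c_k=\infty$. In (b), the objective of these instances has a single quadratic term.*

**Proof.** *Membership.* We have $D\le2^{\mathrm{poly}(\ell)}$. By Lemma 1 and Proposition 1(a), it is enough to perform $2^{\mathrm{poly}(\ell)}$ steps.

Each step is a quadratic program. Fix its complementarity pattern. The Kuhn–Tucker conditions then form a linear system with a short matrix and a right side affine in $y^k$, and all its solutions have the same component $y^{k+1}$. By Cramer's rule, the common denominator of the iterate grows by a factor of at most $2^{\mathrm{poly}(\ell)}$ per step. The iterates stay within distance $2D$ of $y^0$. Hence $y^k$ has length at most $(k+1)\,\mathrm{poly}(\ell)$, and the run can be computed exactly in exponential time.

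*Hardness of (a).* Fix a language in EXPTIME. It is decided in $2^{\mathrm{poly}}$ steps by a machine with two binary stacks, which idles after halting.

As in [25], encode the stacks by points of a Cantor set. A stack with entries $\beta_1,\beta_2,\dots$, read from the top and eventually zero, becomes $a=\sum_i2\beta_i3^{-i}\in[0,1]$. Its top entry is $\operatorname{clip}(3a-1)$. Popping gives $3a-2\beta_1$, and pushing $\beta$ gives $(a+2\beta)/3$. The product of $a\in[0,1]$ and a bit $\beta$ is $\max[0,a+\beta-1]$. With one bit for each control state, a step of the machine is thus a fixed sequence of affine operations and positive parts.

Keep the constant 1 in a register of its own, so that all operations are positively homogeneous. After denominators are cleared, a positive multiple of the next configuration is obtained from any positive multiple of the present one by a fixed sequence of operations

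$$z_j:=0,\qquad z_j:=\max[0,z_j],\qquad z_j:=z_j\pm z_i\quad(i\ne j).$$

The first two are projections. For the third we use a spare register $z_0$, which is zero between operations. Projecting on $z_0=z_l$ and then on $z_0=0$ halves register $l$. Proceed as follows.

1. Halve every register other than $z_0$ and $z_i$.
2. Project on $z_0=\pm z_i$.
3. Project on $z_0=z_j$, and then on $z_0=0$.
4. Halve every register other than $z_0$ and $z_j$.

The outcome is exactly one quarter of the desired vector. A fixed sequence of instructions therefore performs one step of the machine, up to a positive factor.

Let $z^0$ encode the initial configuration. Reserve the register $z_1$, which is initially zero and is not used above. Repeat the sequence of instructions $2^{\mathrm{poly}}$ times. Then project on $z_1=z_a$, where $z_a$ is the register of the accepting state, and finish with (14). This list has a circuit of polynomial size, constructible in polynomial time.

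If the machine accepts, the result is positive. If it rejects, all intermediate points have $z_1=0$. By Proposition 2, the method ends at the multiplier of least norm exactly when the machine rejects. Since EXPTIME is closed under complement, (a) follows.

*Hardness of (b).* Take the linear program just constructed, with iterates $y^k$. Add a multiplier $\zeta$, and consider the dual function

$$\tilde g(y,\zeta)=\langle b,y\rangle-\tfrac12\zeta^2\qquad\text{on }\ \{y\in Y,\ \zeta\ge0,\ \zeta\ge\theta(y)\}.$$

To obtain its primal, write (9) for this polyhedron and the linear part of $\tilde g$. Then add a free variable $\xi$ to the left side of the constraint with multiplier $\zeta$, and add $\frac12\xi^2$ to the objective. Since $\theta$ vanishes at a point of $Y^*$, every maximizer of $\tilde g$ has $\zeta=0$.

As long as $\theta(y^k)\le0$, the iterates for $\tilde g$ are $(y^k,0)$, because this feasible point maximizes the terms in $y$ and the terms in $\zeta$ of (3) separately. If the machine rejects, this is so for all $k$ by Proposition 2(c), and the method terminates.

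If the machine accepts, let $k$ be the first index with $\theta(y^k)>0$, and let $(y',\zeta^k)$ be the $k$th iterate for $\tilde g$. Suppose $\zeta^k=0$. The terms in $\zeta$ of (3) then have zero derivative at this iterate. By the first-order optimality condition, it also maximizes the terms in $y$ alone. Since the domain of $\tilde g$ projects onto $Y$, we get $y'=y^k$, which contradicts $\zeta^k\ge\theta(y')$.

So $\zeta^k>0$. Increasing $\zeta$ preserves feasibility, and therefore $\zeta^{j+1}\ge\zeta^j/(1+c_j)$ for every $j$. Thus $\zeta^j$ remains positive, and the method never terminates. ∎

By the time hierarchy theorem, there is a $\delta>0$ such that neither problem can be solved in time $O(2^{\ell^\delta})$.

Results of a similar kind are known for the simplex method, whose path is PSPACE-complete to predict under certain pivot rules [1, 9]; see also [7]. Chatziafratis, Roughgarden and Wang [6] proved PSPACE-hardness for online gradient descent, where the objective changes from step to step. Here the iteration is the proximal map of one fixed function. There is no pivot rule or outside schedule, and Lemma 2 supplies the schedule from within the problem.

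## 6. Approximating the final multiplier

The proof of Proposition 3 uses very small differences between iterates. For linear programs, where the method always terminates if $\sum c_k=\infty$, we now ask how well the final multiplier $y^\infty$ can be approximated.

We need the following theorem of Cai and Furst [5], which rests on Barrington's construction [2]. *For each language in PSPACE and each input word there are permutations $\sigma_0,\dots,\sigma_{2^n-1}$ of $\{1,\dots,5\}$ whose composition, in this order, is the cycle $(1\,2\,3\,4\,5)$ if the word is in the language and the identity otherwise. Here $n$ is polynomial in the length of the word, and $\sigma_i$ is computable in polynomial time from the word and $i$.*

**Proposition 4.** *Consider linear programs with a rational starting vector and a constant rational parameter $c$.*

(a) *For $0<\varepsilon<1$, a vector within $\varepsilon D$ of $y^\infty$ can be computed in time polynomial in $\ell$ and $1/\varepsilon$.*

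(b) *A vector within $2^{-j}$ of $y^\infty$ can be computed in space polynomial in $\ell$ and $j$.*

(c) *Computing $y^\infty$ within $1/2$ is PSPACE-hard. This remains true when $y^0=0$, the set $Y^*$ is a given segment of length 2, and $y^\infty$ is one of its endpoints, the same one for all parameters $c_k\in(0,1]$ with $\sum c_k=\infty$.*

**Proof.** By Lemma 1 and Proposition 1, $y^K=y^\infty$ for a known $K=2^{\mathrm{poly}(\ell)}\ge 3$.

(a) We replace groups of steps by single steps. Let $1\le k<l$ and $s=(l-k)c$, and put $\psi(y)=g(y)-\|y-y^k\|^2/2s$. The supergradient inequality gives $\max\psi\le g(y^k)+\frac s2\|v^k\|^2$. By (4) and the Cauchy–Schwarz inequality,

$$\psi(y^l)\ge g(y^k)+\frac c2\sum_{j=k+1}^l\|v^j\|^2\ge g(y^k)+\frac s2\|v^l\|^2 .$$

Strong concavity of $\psi$ now yields

$$\|J_s(y^k)-y^l\|^2\le s^2\big(\|v^k\|^2-\|v^l\|^2\big). \tag{15}$$

Fix $0<\eta\le1$. Let $k_0=0$ and $k_{i+1}=k_i+\max[1,\lfloor\eta k_i\rfloor]$, and stop at the first $I$ with $k_I\ge K$. Then $I=O(\eta^{-1}\log K)$. Starting from $y^0$, take $I$ steps with parameters $c(k_{i+1}-k_i)$.

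The errors of the groups add, by nonexpansiveness, and a group of one step has no error. Write $a_i=\|v^{k_i}\|^2$. By (15), the square of the total error is at most

$$\eta^2I\sum_{i=1}^{I-1}c^2k_i^2(a_i-a_{i+1})\le\eta^2I\sum_{i=1}^{I-1}c^2(k_i^2-k_{i-1}^2)a_i\le\eta^2ID^2(1+2\log K),$$

where the last inequality uses (5). It suffices to take $\eta$ of order $\varepsilon^2/\log^2K$. As in Proposition 3, the lengths of the iterates grow by a polynomial amount per step. This proves (a).

(b) Perform $K$ steps, rounding after each with error at most $2^{-j}/K$. The errors add, and only the current iterate and a counter are stored.

(c) We make a list carry out the permutations $\sigma_i$ with little loss. The registers are $z_0,\dots,z_5$. Initially $z_1=2$, $z_5=-2$, and the others are zero, so the norm is less than 3. Applying a permutation $\sigma$ means transferring the content of each register $a$ to register $\sigma(a)$. After all the $\sigma_i$ have been applied exactly, $z_1=-2$ if the word is in the language and $z_1=2$ otherwise.

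A *move* transfers the content of register $a$ to an empty register $a'$. With $z_0$ as spare, a transposition takes three moves, so fewer than $2^{n+4}$ moves are needed. Let $\nu=n+8$. We approximate a move by projecting successively on the hyperplanes

$$E_\lambda=\{z: z_{a'}=\lambda(z_a+z_{a'})\},\qquad\lambda=i2^{-\nu},\quad i=1,\dots,2^\nu .$$

In the plane of the two registers these are lines turning from one axis to the other, by angles $\omega_i\le2^{1-\nu}$. The content arrives multiplied by

$$\prod_i\cos\omega_i\ge1-\tfrac12\sum_i\omega_i^2\ge1-2^{1-\nu}.$$

There are too many hyperplanes to use as tests. We therefore add registers $\xi_0,\dots,\xi_\nu$, initially zero. Write $\lambda=\sum_{l=0}^\nu\beta_l2^{-l}$ with bits $\beta_l$, put $\eta=2^{-3\nu}$, and replace $E_\lambda$ by the subspace $\hat E_\lambda$ given by

$$\xi_l=\eta\beta_l(z_a+z_{a'})\quad(l=0,\dots,\nu),\qquad\sum_l2^{-l}\xi_l=\eta z_{a'} .$$

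Only $O(\nu)$ different equations occur, so each $\hat E_\lambda$ is an instruction over one small set of tests.

The subspace $\hat E_\lambda$ is the graph over $E_\lambda$ of a linear map of norm at most $\eta(2\nu+2)^{1/2}\le2^{-2\nu}$. Let $\hat P$ and $P$ be the projections on $\hat E_\lambda$ and $E_\lambda\times\{0\}$. Every unit vector of either subspace is within $2^{-2\nu}$ of the other. The identity $\hat P-P=\hat P(I-P)-(I-\hat P)P$ then gives $\|\hat P-P\|\le2^{1-2\nu}$.

All these maps are nonexpansive, so the total error is at most

$$3\cdot2^{n+4}\big(2^{1-\nu}+2^\nu\,2^{1-2\nu}\big)=\tfrac34 .$$

Append (14). The result is exactly $-1$ or $1$, according to whether the word is in the language. Allot $16\cdot2^\nu$ positions to each permutation, filling unused positions with empty instructions. The list then has a circuit constructible in polynomial time, and Proposition 2 gives (c). ∎

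Turning a vector by projections on nearby lines is a classical device; see [14] for its use with products of projections.

Part (c) does not depend on exact arithmetic. If the steps (3) are computed with errors whose norms sum to at most $1/2$, the iterates stay within $1/2$ of the exact ones and still identify the endpoint.

Part (c) also applies to the steepest ascent trajectory $\dot y\in\partial g(y)$, $y(0)=0$. This trajectory is given by $y(s)=\lim_k(J_{s/k})^k(0)$ [4], and so it rests at the same endpoint for $s\ge2T$. Lemaire [16] characterized such limits by an asymptotic variational principle. Proposition 4(c) shows that no characterization can be evaluated in polynomial time unless P = PSPACE, even for polyhedral functions.

Our last result transfers this conclusion to the gradient method on an ordinary quadratic penalty function.

**Proposition 5.** *Let $F(x)=\frac12\|(Ax-a)_+\|^2$, where the rational system $Ax\le a$ is consistent, and consider*

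$$x^0=0,\qquad x^{k+1}=x^k-\alpha\nabla F(x^k),\qquad 0<\alpha\le\|A\|^{-2}.$$

*Computing the limit within $1/2$ is PSPACE-hard. In the instances proving this, the solution set is a segment of length 2, and the limit lies within $1/4$ of the same endpoint for every such $\alpha$.*

**Proof.** Take $Y$, $b$, $T$ and $y^\infty$ from Proposition 4(c). Write $Y=\{y:G'y\le h'\}$, including the sign constraints, so that $\|G'\|\ge1$. Let $H\ge2$ be a short Hoffman constant for $G'$, and note that $g^*>0$. Choose a short $\eta>0$ such that

$$\eta^2g^*\le1,\qquad 2\eta^2g^*\|b\|^2H^2(2T+1)\le\tfrac1{16}.$$

Define

$$F(x)=\tfrac12\|(G'x-h')_+\|^2+\tfrac12\eta^2\big((g^*-\langle b,x\rangle)_+\big)^2 .$$

The zeros of $F$ form the segment $Y^*$, and $\alpha\le\|G'\|^{-2}\le1$. For these stepsizes it is standard that $F(x^k)$ does not increase, that the distance to each point of $Y^*$ does not increase, and that $x^k$ tends to some $x^\infty\in Y^*$.

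Put $r^k=(G'x^k-h')_+$ and $c_k=\alpha\eta^2(g^*-\langle b,x^k\rangle)_+$. Then

$$x^{k+1}=x^k-\alpha G'^Tr^k+c_kb .$$

Since $F(x^k)\le F(0)$, we have $0\le c_k\le\alpha\eta^2g^*\le1$. Compare $x^k$ with the run $y^0=0$, $y^{k+1}=P_Y(y^k+c_kb)$, in which a step with $c_k=0$ does nothing. Let

$$e^k=x^k-y^k,\qquad d_k=\operatorname{dist}(x^k,Y),\qquad n^k=y^k+c_kb-y^{k+1}.$$

The vector $n^k$ is normal to $Y$ at $y^{k+1}$ and has norm at most $c_k\|b\|$. Hence $\langle n^k,e^{k+1}\rangle\le c_k\|b\|d_{k+1}$. Also $\langle G'^Tr^k,e^k\rangle\ge\|r^k\|^2$. Taking squared norms in $e^{k+1}-n^k=e^k-\alpha G'^Tr^k$ gives

$$\|e^{k+1}\|^2-2c_k\|b\|d_{k+1}\le\|e^k\|^2-\alpha\|r^k\|^2\le\|e^k\|^2-\alpha d_k^2/H^2 .$$

Moreover,

$$2c_k\|b\|d_{k+1}\le\alpha d_{k+1}^2/H^2+c_k\eta^2g^*\|b\|^2H^2 .$$

Summing these inequalities and using $d_k\le\|e^k\|$, we find

$$\|e^k\|^2\le2\eta^2g^*\|b\|^2H^2s_k .$$

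Thus $\|e^k\|\le1/4$ as long as $s_k\le2T+1$.

Suppose $s_k$ reaches $2T$. At the first such $k$ we have $y^k=y^\infty$ and $\|x^k-y^\infty\|\le1/4$. Hence $\|x^\infty-y^\infty\|\le1/4$.

Otherwise $\limsup\|y^k-x^\infty\|\le1/4$. Continuing the run from any $y^k$ with parameter 1 leads to $y^\infty$ and does not increase the distance to $x^\infty\in Y^*$. The same bound follows. ∎

These lower bounds are worst-case statements. The instances have coefficients of polynomial length but exponential magnitude, and their runs are exponentially long. Control of the penalty parameter is essential: if $c_k=2^k$, then Lemma 1 and Proposition 1(a) settle termination for a quadratic program after polynomially many steps. Assumption A.2 is used in an essential way in the proof of Lemma 1, and no necessary condition is claimed here for problems whose multiplier set is not polyhedral.
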